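# A SHORT PROOF OF POSTERIOR CONSISTENCY FOR GAUSSIAN COPULA INPUT MODELS WITH CONTINUOUS MARGINALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dependent inputs of a stochastic simulation can be modeled by combining empirical marginals with a Gaussian copula whose correlation matrix is drawn from a rank-based posterior. Xie, Li, and Sun (2015) state that this input model converges uniformly, in probability, to the true distribution. Their proof invokes a consistency theorem that holds for almost every correlation matrix under the prior. We give a short, self-contained proof for fixed dimension, continuous marginals, and every positive definite correlation matrix in the support of the prior. Because ranks ignore scale, a pointwise comparison of two normal densities bounds the rank likelihood from below. The rest is Bayes' rule and Hoeffding's inequality. The proof gives a finite-sample bound. It also shows that the credible interval for the mean response shrinks to the true value as the data and replications grow, provided the mean is continuous and the output variance is bounded near the true input model.

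## 1 INTRODUCTION

A simulation driven by estimated input models inherits their estimation error. When the inputs are dependent, part of this error comes from the dependence structure. Xie, Li, and Sun (2015) quantify it with a Gaussian copula factor model. They estimate the marginals empirically, draw the correlation matrix from the posterior based on the extended rank likelihood of Hoff (2007), and simulate the system at each draw. Their Theorem 1 states that the sampled input distribution is uniformly consistent. Their Theorem 2 deduces that the resulting credible interval (CrI) shrinks to the true mean response.

The difficulty lies in the rank likelihood, which is a normal integral over a set defined by order constraints and does not factor over observations. Xie, Li, and Sun (2015) handle it by citing Theorem 1 of Murray et al. (2013). That result, like those of Gu and Ghosal (2009) and Feldman and Gu (2026) for other rank models, follows the martingale method of Doob (1949): one shows that the parameter is a measurable function of the infinite sequence of ranks. The conclusion holds outside an unspecified set of prior probability zero, so it does not cover every matrix allowed by Xie, Li, and Sun (2015). When the model has more factors than the truth, all matrices with the true number of factors can lie in a single null set; see Section 4.

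Results at a fixed true parameter have used heavier tools. Hoff, Niu, and Wellner (2014) prove local asymptotic normality of the rank likelihood by approximating normal quadratic forms with rank statistics. Nazari and Arashi (2026) study contraction under a horseshoe prior for directed graphical models, using Kullback–Leibler prior mass bounds, a sieve, and entropy bounds.

Our argument belongs to the tradition of Schwartz (1965). An event that is exponentially unlikely under the Bayesian model remains unlikely under the truth, provided the prior predictive probabilities are not too small. Barron (1988) developed this principle, and Kleijn (2021) formulates it as remote contiguity. We apply it to the distance between the copula and the empirical copula of Deheuvels (1979). The scale invariance of ranks is also well known. Murray et al. (2013) use it to speed up sampling, and Hoff, Niu, and Wellner (2014) use it to choose marginal variances in a likelihood ratio. We are not aware of its earlier use for the deterministic lower bound in Equation (7) below.

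This paper makes three contributions, all for continuous marginals and fixed dimension. First, we prove the uniform consistency theorem at every positive definite correlation matrix in the support of the prior. The proof needs no martingale convergence, no estimator of the correlation matrix, no identifiability argument, and no divergence or entropy calculation. The only statistical result it quotes is Hoeffding's inequality. Second, we obtain a finite-sample bound, which gives the rate $\sqrt{\log m/m}$ in the sample size $m$ for factor priors with a positive continuous density and enough factors. Third, under the original conditions on the simulation output, we derive the shrinkage of the CrI from one second-moment calculation.

Section 2 sets up the model. Section 3 proves both theorems, Section 4 applies the first to factor priors, and Section 5 concludes.

## 2 PROBLEM STATEMENT AND PROPOSED APPROACH

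For a $d\times d$ correlation matrix $\mathbf C$ and $\mathbf Z\sim \mathrm N_d(\mathbf 0,\mathbf C)$, the Gaussian copula $K_{\mathbf C}$ is the distribution function of $\mathbf U=(\Phi(Z_1),\ldots,\Phi(Z_d))$, where $\Phi$ is the standard normal distribution function. The events $\{\mathbf U\le \mathbf u\}$ and $\{\mathbf U\le \mathbf v\}$ can differ only if some uniform variable $U_j$ falls between $u_j$ and $v_j$. Hence

$$|K_{\mathbf C}(\mathbf u)-K_{\mathbf C}(\mathbf v)|\le\sum_{j=1}^d|u_j-v_j|. \tag{1}$$

As in Xie, Li, and Sun (2015), the true marginals $F_1^c,\ldots,F_d^c$ are continuous. Given data $\mathscr X_m=(\mathbf X_1,\ldots,\mathbf X_m)^\top$, let $\widehat F$ be their joint empirical distribution function, with marginals $\widehat F_1,\ldots,\widehat F_d$. Define

$$G_{\mathbf C}(\mathbf x)=K_{\mathbf C}\big(F_1^c(x_1),\ldots,F_d^c(x_d)\big),\qquad \widehat G_{\mathbf C}(\mathbf x)=K_{\mathbf C}\big(\widehat F_1(x_1),\ldots,\widehat F_d(x_d)\big).$$

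The real-world data are i.i.d. from $F^c=G_{\mathbf C^c}$, where $\mathbf C^c$ is the true correlation matrix.

We write $\mathrm P_{\mathbf C}$ for probabilities when the data are i.i.d. from $G_{\mathbf C}$. Such data can be generated as $X_{ij}=(F_j^c)^{-1}(\Phi(Z_{ij}))$, where the rows of $\mathscr Z_m=(Z_{ij})$ are i.i.d. $\mathrm N_d(\mathbf 0,\mathbf C)$. The quantile function of a continuous distribution is strictly increasing. Thus, almost surely, there are no ties within columns, and $\mathscr X_m$ and $\mathscr Z_m$ have the same matrix $R=(R_{ij})$ of within-column ranks.

For a covariance matrix $\Sigma$ with positive diagonal, let $L_\Sigma(r)$ be the probability that $m$ i.i.d. $\mathrm N_d(\mathbf 0,\Sigma)$ rows have rank matrix $r$. Then $L_{\mathbf C}(r)=\mathrm P_{\mathbf C}(R=r)$ is the rank likelihood. Given a prior $\Pi$ on correlation matrices, the posterior is

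$$\Pi(d\mathbf C\mid R=r)=\frac{L_{\mathbf C}(r)\,\Pi(d\mathbf C)}{\bar L(r)},\qquad \bar L(r)=\int L_{\mathbf C}(r)\,\Pi(d\mathbf C). \tag{2}$$

This is the posterior denoted by $\mathrm P(\mathbf C\mid\mathscr Z_m\in D(\mathscr X_m))$ in Xie, Li, and Sun (2015), since their set $D(\mathscr X_m)$ consists of the matrices with rank matrix $R$. Given the data, we draw $\tilde{\mathbf C}$ from (2) and use the input model $\tilde F=\widehat G_{\tilde{\mathbf C}}$. The symbol $\mathrm P$ without a subscript covers the real-world data, the posterior draws, and any simulation runs.

In the factor model, $\mathbf C=\mathbf C(\Lambda)$ is the correlation matrix of $\Lambda\Lambda^\top+\mathbf I$ for a $d\times k$ loading matrix $\Lambda$. Every such matrix is positive definite, and this is the only consequence of the factor structure that the consistency proof needs.

Our approach is to compare $\tilde F$ with $\widehat F$. Their distance depends on the data only through the ranks, so Bayes' rule (2) applies to it directly.

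## 3 CONSISTENCY OF THE BAYESIAN FRAMEWORK

Section 3.1 treats the input model, and Section 3.2 treats the CrI for the mean response.

### 3.1 Consistency of the Input Model

Write $\mathbf A\preceq\mathbf B$ if $\mathbf B-\mathbf A$ is positive semidefinite. For positive definite $\mathbf C^c$ and $t>1$, consider the set of correlation matrices

$$\mathscr U_t=\{\mathbf C:\ t^{-1}\mathbf C^c\preceq\mathbf C\preceq t\,\mathbf C^c\}.$$

This is a neighborhood of $\mathbf C^c$. Indeed, since $2-1/t\le t$, it contains all correlation matrices within Frobenius distance $(1-1/t)\gamma$ of $\mathbf C^c$, where $\gamma>0$ is the smallest eigenvalue of $\mathbf C^c$.

We use the inequality of Hoeffding (1963) in the following form: the average of $m$ i.i.d. indicators differs from its mean by more than $\epsilon$ with probability at most $2e^{-2m\epsilon^2}$.

**Theorem 1** Suppose that the marginals of $F^c$ are continuous, that $\mathbf C^c$ is positive definite, and that $\Pi$ gives positive mass to every neighborhood of $\mathbf C^c$. Then $\|\tilde F-F^c\|_\infty\xrightarrow{p}0$ as $m\to\infty$. More precisely, for all $m\ge1$, $\epsilon>0$ and $t>1$,

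$$\mathrm P\big(\|\tilde F-F^c\|_\infty>2(d+2)\epsilon\big)\le(1+\kappa)\beta, \tag{3}$$

where $\beta=2(2+d/\epsilon)^d e^{-2m\epsilon^2}$ and $\kappa=t^{md}/\Pi(\mathscr U_t)$.

**Proof:** *Step 1: The empirical distribution.* This step is the usual grid proof of the Glivenko–Cantelli theorem. Let $N=\lceil d/\epsilon\rceil$. Cut the $j$th axis at $N+1$ points, including $\pm\infty$, at which $F_j^c$ takes the values $0,1/N,\ldots,1$. Every $\mathbf x$ lies in a grid cell with corners $\mathbf a\le\mathbf x\le\mathbf b$, and (1) gives $G_{\mathbf C}(\mathbf b)-G_{\mathbf C}(\mathbf a)\le\epsilon$. By monotonicity,

$$(\widehat F-G_{\mathbf C})(\mathbf a)-\epsilon\le(\widehat F-G_{\mathbf C})(\mathbf x)\le(\widehat F-G_{\mathbf C})(\mathbf b)+\epsilon.$$

Hoeffding's inequality at the $(N+1)^d$ grid points therefore yields

$$\mathrm P_{\mathbf C}\big(\|\widehat F-G_{\mathbf C}\|_\infty>2\epsilon\big)\le\beta\quad\text{for every }\mathbf C. \tag{4}$$

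*Step 2: A distance determined by the ranks.* If $\ell_j=m\widehat F_j(x_j)$, then $X_{ij}\le x_j$ exactly when $R_{ij}\le\ell_j$. Hence

$$\|\widehat G_{\mathbf C}-\widehat F\|_\infty=\max_{\boldsymbol\ell\in\{0,\ldots,m\}^d}\Big|K_{\mathbf C}(\boldsymbol\ell/m)-\frac1m\#\{i:R_{ij}\le\ell_j\text{ for all }j\}\Big|\equiv\Delta(\mathbf C,R).$$

Since $\widehat F_j$ and $F_j^c$ are the marginals of $\widehat F$ and $G_{\mathbf C}$, Equation (1) gives

$$\|\widehat G_{\mathbf C}-G_{\mathbf C}\|_\infty\le\sum_{j=1}^d\|\widehat F_j-F_j^c\|_\infty\le d\,\|\widehat F-G_{\mathbf C}\|_\infty. \tag{5}$$

Thus $\Delta(\mathbf C,R)\le(d+1)\|\widehat F-G_{\mathbf C}\|_\infty$. With $s=2(d+1)\epsilon$, Equation (4) implies

$$\mathrm P_{\mathbf C}\big(\Delta(\mathbf C,R)>s\big)\le\beta\quad\text{for every }\mathbf C. \tag{6}$$

*Step 3: Rescaling.* Let $\mathbf C\in\mathscr U_t$, so that $\mathbf C^c\preceq t\mathbf C\preceq t^2\mathbf C^c$. Then $(\mathbf C^c)^{-1}\succeq(t\mathbf C)^{-1}$ and $\det(t\mathbf C)\le t^{2d}\det\mathbf C^c$. The corresponding centered normal densities therefore satisfy

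$$\phi_{\mathbf C^c}(\mathbf z)\le t^d\,\phi_{t\mathbf C}(\mathbf z)\quad\text{for all }\mathbf z\in\mathbb R^d.$$

Multiply over the $m$ rows and integrate over the matrices with rank matrix $r$. This gives $L_{\mathbf C^c}(r)\le t^{md}L_{t\mathbf C}(r)$. Multiplying the rows by $\sqrt t$ changes no rank, so $L_{t\mathbf C}(r)=L_{\mathbf C}(r)$. Integrating over $\mathbf C\in\mathscr U_t$ against $\Pi$, we obtain

$$L_{\mathbf C^c}(r)\le\kappa\,\bar L(r)\quad\text{for every }r. \tag{7}$$

In particular, the posterior (2) is almost surely well defined.

*Step 4: Bayes' rule.* Summing over the finitely many rank matrices, and applying (2), (7) and (6) in turn,

$$\begin{aligned}
\mathrm P\big(\Delta(\tilde{\mathbf C},R)>s\big)&=\sum_r\frac{L_{\mathbf C^c}(r)}{\bar L(r)}\int\mathbf 1\{\Delta(\mathbf C,r)>s\}\,L_{\mathbf C}(r)\,\Pi(d\mathbf C)\\
&\le\kappa\int\mathrm P_{\mathbf C}\big(\Delta(\mathbf C,R)>s\big)\,\Pi(d\mathbf C)\le\kappa\beta.
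\end{aligned}$$

Since $\|\tilde F-F^c\|_\infty\le\Delta(\tilde{\mathbf C},R)+\|\widehat F-F^c\|_\infty$, this bound and (4) at $\mathbf C^c$ prove (3). For fixed $\epsilon$, the choice $t=e^{\epsilon^2/d}$ makes the right side of (3) $O(e^{-m\epsilon^2})$, which proves convergence. □

Theorem 1 contains Theorem 1 of Xie, Li, and Sun (2015), where $\mathbf C^c$ has $k_0$ factors and the posterior is supported on matrices with $k$ factors, $k_0\le k\le d$.

Consistency of $\tilde{\mathbf C}$, which is the starting point of their proof, follows here as a consequence. The marginals of $\tilde F$ are the $\widehat F_j$, so the first inequality in (5) gives $\|G_{\tilde{\mathbf C}}-F^c\|_\infty\le(d+1)\|\tilde F-F^c\|_\infty$. For $j\ne j'$, set coordinates $j$ and $j'$ at their true medians and send the others to $+\infty$. By the formula of Sheppard (1899), $G_{\mathbf C}$ then equals $1/4+\arcsin(C_{jj'})/(2\pi)$. Hence

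$$|\tilde C_{jj'}-C^c_{jj'}|\le2\pi(d+1)\|\tilde F-F^c\|_\infty.$$

This also shows that the condition on the prior is necessary, because a neighborhood of $\mathbf C^c$ with no prior mass has no posterior mass.

### 3.2 Consistency of the CrI

Suppose that simulation replications under an input distribution $F$ are i.i.d. with mean $\mu(F)$ and finite variance $\sigma^2(F)$, and let $\mu^c=\mu(F^c)$. For $\alpha\in(0,1)$, the procedure of Xie, Li, and Sun (2015) is as follows.

1. Draw $\tilde{\mathbf C}^{(1)},\ldots,\tilde{\mathbf C}^{(B)}$, each from the posterior (2), and set $\tilde F^{(b)}=\widehat G_{\tilde{\mathbf C}^{(b)}}$. The draws may be dependent.
2. Run $n_b\ge2$ replications at $\tilde F^{(b)}$, with sample mean $\bar Y_b$ and sample variance $S_b^2$.
3. Draw $\tilde\mu_b\sim\mathrm N(\bar Y_b,S_b^2/n_b)$.
4. Report $\mathrm{CrI}=[\tilde\mu_{(\lceil B\alpha/2\rceil)},\tilde\mu_{(\lceil B(1-\alpha/2)\rceil)}]$, where $\tilde\mu_{(b)}$ is the $b$th smallest draw.

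**Theorem 2** In addition to the assumptions of Theorem 1, suppose that:

(i) there is a constant $V$ such that $\sigma^2(F)\le V$ for all $F$ in some $\|\cdot\|_\infty$-neighborhood of $F^c$;

(ii) $\mu(\cdot)$ is continuous at $F^c$ with respect to $\|\cdot\|_\infty$.

Then both endpoints of the CrI converge in probability to $\mu^c$ as $m\to\infty$ and $n_{\min}=\min_b n_b\to\infty$, uniformly in $B$.

**Proof:** Fix $\delta>0$. Choose $\rho>0$ such that $\|F-F^c\|_\infty\le\rho$ implies both $\sigma^2(F)\le V$ and $|\mu(F)-\mu^c|\le\delta$. Since $\bar Y_b$ and $S_b^2$ are conditionally unbiased,

$$\mathrm E\big[(\tilde\mu_b-\mu(\tilde F^{(b)}))^2\,\big|\,\tilde F^{(b)}\big]=\mathrm{Var}\big(\bar Y_b\mid\tilde F^{(b)}\big)+\frac{\mathrm E\big[S_b^2\mid\tilde F^{(b)}\big]}{n_b}=\frac{2\sigma^2(\tilde F^{(b)})}{n_b}.$$

Chebyshev's inequality on the event $\{\|\tilde F^{(b)}-F^c\|_\infty\le\rho\}$ gives, for every $b$,

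$$\mathrm P\big(|\tilde\mu_b-\mu^c|>2\delta\big)\le\mathrm P\big(\|\tilde F-F^c\|_\infty>\rho\big)+\frac{2V}{n_{\min}\delta^2}\equiv p.$$

If an endpoint of the CrI lies outside $[\mu^c-2\delta,\mu^c+2\delta]$, then at least $B\alpha/2$ of the $B$ draws do. By Markov's inequality, this has probability at most $2p/\alpha$. The number $p$ does not depend on $B$, and it tends to zero by Theorem 1. □

## 4 AN EXAMPLE

Let $d$ and $k\ge1$ be fixed, and give the $d\times k$ loading matrix $\Lambda$ a positive continuous prior density. Independent normal loadings qualify, as do the generalized double Pareto loadings used by Xie, Li, and Sun (2015). Suppose that the marginals are continuous and that $\mathbf C^c$ has $k_0\le k$ factors. After appending zero columns, we have $\mathbf C^c=\mathbf C(\Lambda^c)$ for a $d\times k$ matrix $\Lambda^c$.

The map $\Lambda\mapsto\mathbf C(\Lambda)$ is smooth, and the prior density is bounded below near $\Lambda^c$. Hence, for some $c>0$ and all small $\eta>0$, the Frobenius ball of radius $\eta$ about $\mathbf C^c$ has prior mass at least $c\eta^{dk}$. Theorem 1 therefore applies.

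To obtain a rate, take $t=1+1/m$. Then $t^{md}\le e^d$, and $\mathscr U_t$ contains the ball of radius $\gamma/(m+1)$, so $\kappa=O(m^{dk})$. Taking $\epsilon^2=dk\log m/m$ gives $\beta=O(m^{d/2-2dk})$. The right side of (3) is then $O(m^{d/2-dk})$, which tends to zero. Thus

$$\|\tilde F-F^c\|_\infty=O_p\big(\sqrt{\log m/m}\big).$$

In the empirical study of Xie, Li, and Sun (2015), the marginals are exponential and all off-diagonal entries of $\mathbf C^c$ equal $0.6$. This is a one-factor matrix with all loadings equal to $\sqrt{1.5}$, so the rate holds for every $k\ge1$.

An almost-everywhere theorem does not suffice for this example. Let $d\ge4$ and $k\ge2$. Every one-factor matrix satisfies $C_{12}C_{34}=C_{13}C_{24}$. In terms of the rows $\boldsymbol\lambda_j$ of $\Lambda$, this equation reads

$$(\boldsymbol\lambda_1\cdot\boldsymbol\lambda_2)(\boldsymbol\lambda_3\cdot\boldsymbol\lambda_4)=(\boldsymbol\lambda_1\cdot\boldsymbol\lambda_3)(\boldsymbol\lambda_2\cdot\boldsymbol\lambda_4).$$

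It fails when $\boldsymbol\lambda_1=\boldsymbol\lambda_2$ and $\boldsymbol\lambda_3=\boldsymbol\lambda_4$ are orthogonal unit vectors. Its solution set is thus the zero set of a nonzero polynomial and has Lebesgue measure zero. The whole one-factor family has prior probability zero, yet Theorem 1 covers each of its members.

## 5 CONCLUSION

For continuous marginals and a positive definite correlation matrix in the support of the prior, consistency of the Gaussian copula input model follows from two observations. Rescaling bounds the true rank probabilities by the prior predictive ones up to a subexponential factor, and the distance from the sampled model to the empirical distribution depends on the data only through the ranks. Like the original theorems, our results concern exact posterior draws in fixed dimension. They do not address Markov chain error, the coverage probability of the CrI, or the discrete marginals allowed by Murray et al. (2013).
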